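\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{clm}{Claim}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\transpose}{^{\mathsf{T}}}

\begin{document}

\title{Optimal Multivariate Tuning under Energy Constraints:\\
A Short Proof by Error Splitting and Spike Thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensory population with a limited spike budget must divide its precision
among the dimensions of a stimulus. For uniform Gaussian populations and a
Gaussian prior in two or more dimensions, Harel and Meir determined the
structure of the tuning that optimizes the Minimum Mean Square Error (MMSE).
It follows the principal axes of the prior, is narrower where the prior is
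wider, and exhausts both the neuron-level and the population-level rate
budgets. We give a short, self-contained proof. Splitting the decoding error
into bias and noise reduces alignment to a linear rearrangement inequality,
and deleting spikes at random settles both rate constraints in one step. The
proof needs no differentiation, majorization or min-max principle. It
includes repeated eigenvalues and the case of equality. We also give a
criterion for the optimum to be attained at finite widths, and an example in
which it is not.
\end{abstract}

\section{Introduction}

Wide tuning functions make a neural population fire many spikes, while narrow
ones make each spike informative. The best compromise depends on the
dimension of the stimulus \citep{Zhang1999}. When spikes are few, it should
be judged by decoding error itself rather than by Fisher information
\citep{Bethge2002}. \citet{Yaeli2010} computed this error for uniform
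populations with Gaussian tuning. \citet{Harel2019} then optimized it over
all multivariate Gaussian tuning shapes, with one bound on the peak rate of a
neuron and another on the total rate of the population. Their main analytic
result is that optimal tuning is aligned with the prior, with widths ordered
oppositely to the prior variances, and that both bounds are met with
equality.

Most of their proof concerns the minimum of $\tr(Q+R)^{-1}$ over positive
definite matrices with prescribed eigenvalues, where $Q$ and $R$ are the
precisions of the prior and of the tuning. Lagrange multipliers on the
orthogonal group show that a minimizing pair commutes, in the spirit of the
argument of \citet{Fiedler1971} for determinants. An exchange argument then
orders the eigenvalues, and a limiting argument allows them to coincide. The
two rate constraints are handled one after the other, the second by
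differentiating a hypergeometric series in both of its arguments.

The matrix inequality is also known through majorization. It follows from the
theorem of \citet{Lidskii1950} on eigenvalues of a sum, together with the
Hardy--Littlewood--P\'olya inequality for convex functions. The simplest
proof of Lidskii's theorem that we know is that of \citet{Li1999}, which
rests on Weyl's monotonicity theorem, a consequence of the min-max principle.
To describe \emph{all} minimizers in this way one uses a further theorem on
equality in Lidskii's inequality; see \citet[Remark~3.1]{Massey2016} and
\citet[Theorem~2.3]{Massey2018}. \citet{Xing2016} compare the multiplier and
majorization methods for related MMSE problems in communications.

Here we use instead the fact that $\tr(Q+R)^{-1}$ is an estimation error. Its
bias--noise decomposition can be written as
\[
\tr(Q+R)^{-1}=\tr(Q^{-1}A^{2})+\tr(R^{-1}B^{2}),
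\]
where $A$ and $B$ are symmetric and have complementary eigenvalues $a_i$ and
$1-a_i$. Rearranging the two terms separately leaves a scalar inequality, and
complementarity produces the opposite ordering. The ingredients are
classical. The decomposition is the Joseph form of the Kalman covariance
update, and underlies the extremal property of parallel sums
\citep{Anderson1969}. The rearrangement inequality for the trace of a product
goes back to \citet{vonNeumann1937}; see \citet{Mirsky1959}, and
\citet{Theobald1975} for equality. We prove it with one Jacobi rotation. For
the rate constraints we use R\'enyi's thinning \citep[see][]{Harremoes2010}.
The comparison of Poisson averages that it yields is familiar as the
monotonicity of Sz\'asz operators on convex functions \citep{Cheney1964}. Our
contribution is the proof assembled from these pieces, in particular the use
of the complementary pair $A,B$, which we have not seen elsewhere.

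\textbf{Main results}: \emph{(i)} A direct proof of the alignment inequality,
with its case of equality, for arbitrary eigenvalues. \emph{(ii)} A
derivation of the theorem of Harel and Meir from one chain of three
inequalities, which explicitly improves any encoder that is misaligned or
leaves a budget unspent. \emph{(iii)} As a complement, a criterion for the
existence of an optimal encoder with finite widths.

\section{Setting and notation}

\subsection{Uniform-Gaussian coding}

We use the continuous population model of \citet{Harel2019}. The stimulus is
$X\sim\mathcal{N}(\mu_0,\Sigma_0)$ in $\mathbb{R}^m$, with $\Sigma_0$
positive definite. An \emph{encoder} is a pair $(h,R)$, where $h>0$ and $R$
is a symmetric positive definite $m\times m$ matrix. Given $X=x$, the spikes
in $[0,T]$, $T>0$, form a Poisson process. Each spike is marked by the
preferred stimulus $\theta\in\mathbb{R}^m$ of the neuron that fired it, and
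the rate-density at $\theta$ is
$h\exp(-\frac12(x-\theta)\transpose R(x-\theta))$. Integrating over $\theta$
gives the total rate
\begin{equation}
r=h\,(2\pi)^{m/2}(\det R)^{-1/2}.\label{eq:rate}
\end{equation}

Put $Q=\Sigma_0^{-1}$, and list the eigenvalues of $Q$ and $R$ in opposite
orders:
\begin{equation}
0<q_1\le\dots\le q_m,\qquad\lambda_1\ge\dots\ge\lambda_m>0.\label{eq:order}
\end{equation}
The prior variances $\sigma_i^2=1/q_i$ are then nonincreasing, and the tuning
widths $\alpha_i=\lambda_i^{-1/2}$ are nondecreasing. We call $R$
\emph{aligned} if $Q=\diag(q_i)$ and $R=\diag(\lambda_i)$ in a common
orthonormal basis. Alignment thus refers both to the axes and to the order of
the widths.

\subsection{Energy constraints}

Let $\epsilon(h,R)$ be the mean square error of the optimal decoder, the
posterior mean. Given budgets $\bar h,\bar r>0$, the encoding problem is
\begin{equation}
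\text{minimize }\epsilon(h,R)\quad\text{subject to}\quad
h\le\bar h,\quad r\le\bar r.\label{eq:opt}
\end{equation}

\section{Closed-form estimation error}

Since $r$ does not depend on $x$, the spike count $N\sim\Pois(rT)$ is
independent of $X$. Given $X$ and $N$, the marks are independent
$\mathcal{N}(X,R^{-1})$ variables, and the spike times carry no further
information. Multiplying the Gaussian densities shows that the posterior is
Gaussian with precision $Q+NR$. Hence, as in \citet{Harel2019},
\begin{equation}
\epsilon(h,R)=\E\tr(Q+NR)^{-1}.\label{eq:mmse}
\end{equation}
For aligned $R$ this becomes
\begin{equation}
\epsilon(h,R)=\sum_{i=1}^m\E\frac{1}{q_i+N\lambda_i}
=\sum_{i=1}^m\sigma_i^2\,g\!\left(\frac{\alpha_i^2}{\sigma_i^2},rT\right),
\label{eq:mmse-diag}
\end{equation}
where $g(s,\rho)=\E[s/(s+N)]$ for $N\sim\Pois(\rho)$. This is the function
that Harel and Meir denote by $q$.

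Their bounds
\begin{equation}
\left(1+\frac{\rho}{s}\right)^{-1}\le g(s,\rho)\le
\left(1+\frac{\rho}{s+1}\right)^{-1}\label{eq:bounds}
\end{equation}
are not needed for the theorem, but they too have a proof without special
functions. The lower one is Jensen's inequality, as they observe. The upper
one follows from the Poisson identity $\E[Nf(N)]=\rho\,\E f(N+1)$:
\[
1-g=\E\frac{N}{s+N}=\frac{\rho}{s+1}\,\E\frac{s+1}{s+1+N}
\ge\frac{\rho}{s+1}\,g.
\]

\section{Optimal encoding}

\subsection{MMSE-optimal multivariate tuning}

For a fixed spike count, the best orientation is given by the following
inequality. It contains Claim~2 of \citet{Harel2019} and is proved from first
principles in appendix~\ref{app:alignment}.

\begin{clm}\label{clm:inverse}
Let $Q,R$ be symmetric positive definite matrices with eigenvalues
\eqref{eq:order}. Then
\[
\tr(Q+R)^{-1}\ge\sum_{i=1}^m\frac{1}{q_i+\lambda_i},
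\]
with equality if and only if $R$ is aligned.
\end{clm}

We state the main result as a comparison between two encoders, so that it
does not presuppose the existence of a minimizer.

\begin{theorem}\label{thm:main}
Let $m\ge2$, and let $(h,R)$ be feasible for \eqref{eq:opt}, with total rate
$r$. In an orthonormal basis where $Q=\diag(q_i)$, define
\[
R^{*}=\kappa\diag(\lambda_i),\qquad
\kappa=\left(\frac{r\,\bar h}{\bar r\,h}\right)^{2/m}.
\]
Then the aligned encoder $(\bar h,R^{*})$ has total rate $\bar r$, and
\[
\epsilon(\bar h,R^{*})\le\epsilon(h,R).
\]
The inequality is strict unless $R$ is aligned, $h=\bar h$ and $r=\bar r$. In
particular, every optimal encoder has these three properties.
\end{theorem}

\begin{proof}
The total rate of $(\bar h,R^*)$ is $\bar r$ by \eqref{eq:rate}. Put
$p=r/\bar r\le1$. Since $h\le\bar h$ and $m\ge2$, we have
$\kappa\ge p^{2/m}\ge p$.

Draw $K\sim\Pois(\bar rT)$ spikes and keep each one independently with
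probability $p$. The number kept is $N\sim\Pois(rT)$, and $\E[N\mid K]=pK$.
Apply in turn Claim~\ref{clm:inverse} to $Q$ and $NR$ (the case $N=0$ is an
identity), Jensen's inequality given $K$, and $p\le\kappa$:
\begin{equation}
\begin{aligned}
\epsilon(h,R)&\ge\sum_i\E\frac{1}{q_i+N\lambda_i}
\ge\sum_i\E\frac{1}{q_i+pK\lambda_i}\\
&\ge\sum_i\E\frac{1}{q_i+\kappa K\lambda_i}=\epsilon(\bar h,R^{*}).
\end{aligned}\label{eq:chain}
\end{equation}
Equality in the first step forces $R$ to be aligned. In the second it forces
$p=1$, by strict convexity. In the third it then forces $\kappa=1$, that is,
$h=\bar h$.
\end{proof}

By the theorem and \eqref{eq:mmse-diag}, problem \eqref{eq:opt} has the same
infimum as
\begin{equation}
\begin{aligned}
\text{minimize}\quad&F(\alpha)=\sum_{i=1}^m\sigma_i^2\,
g\!\left(\frac{\alpha_i^2}{\sigma_i^2},\bar rT\right)\\
\text{subject to}\quad&\prod_i\alpha_i=v:=\frac{\bar r}{(2\pi)^{m/2}\bar h},
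\qquad0<\alpha_1\le\dots\le\alpha_m.
\end{aligned}\label{eq:reduced}
\end{equation}
Its minimizers are exactly the aligned encoders with $h=\bar h$ whose widths
solve \eqref{eq:reduced}. This is the final reduction in \citet{Harel2019}.

The theorem also shows that the population-level constraint cannot be
dropped. Given any encoder and any $c>1$, apply it with budgets $h$ and
$c^mr$, so that $\kappa=c^{-2}$. The result is a strictly better encoder with
the same $h$ and with all widths multiplied by $c$. Under the neuron-level
constraint alone, therefore, \emph{no encoder is optimal}, and the error of
an aligned encoder keeps decreasing as its widths are scaled to infinity.

Finally, take a single summand in the last two steps of \eqref{eq:chain},
with $q_i=1$, $\lambda_i=1/s$, $p=c^{-m}$ and $\kappa=c^{-2}$. This gives
$g(c^2s,c^m\rho)<g(s,\rho)$ for all $c>1$ and all real $m\ge2$, which is
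Claim~1 of \citet{Harel2019}.

\subsection{Finite optimal widths}\label{sec:finite}

We add two complements that play no part in the proof above. The first is
that at a minimizer the ordering is strict: $\sigma_i>\sigma_j$ implies
$\alpha_i<\alpha_j$. Otherwise $\lambda_i=\lambda_j=\lambda$. Replacing these
two eigenvalues by $\lambda e^{t}$ and $\lambda e^{-t}$ preserves both rates,
and the derivative of the error at $t=0$ is
\[
\E\left[\frac{N\lambda}{(q_j+N\lambda)^2}
-\frac{N\lambda}{(q_i+N\lambda)^2}\right]<0,
\]
a contradiction.

The second concerns existence. The introduction of \citet{Harel2019}
describes the doubly constrained problem as having a solution of finite
width. This needs a qualification, because \eqref{eq:reduced} fixes only the
product of the widths. The following criterion is proved in
appendix~\ref{app:existence}.

\begin{clm}\label{clm:existence}
Let $m\ge2$ and
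$\epsilon_\infty=\sigma_m^2+e^{-\bar rT}\sum_{i<m}\sigma_i^2$. Problem
\eqref{eq:reduced} has a minimizer if and only if
$F(\alpha)\le\epsilon_\infty$ for some feasible $\alpha$. With the other
parameters fixed, this holds for all sufficiently large $T$. It fails for
$m=2$, $\Sigma_0=I$, $\bar rT=1$ and $v=2$.
\end{clm}

When there is no minimizer, the infimum is approached by giving up a
direction of least prior variance. This agrees with the one-dimensional
encoding that Harel and Meir found numerically for short encoding times.

\section{Discussion}

Each step of \eqref{eq:chain} accounts for one property of optimal tuning:
the first for alignment, the second for the population-level constraint, and
the third for the neuron-level constraint. The dimension enters only through
$p^{2/m}\ge p$. Widening by a factor $c$ divides the precision of a spike by
$c^2$ and multiplies the expected count by $c^m$. For $m\ge2$ no precision is
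lost on average, and its relative fluctuations shrink. For $m=1$ precision is
lost, which leaves room for the finite optimal width of \citet{Yaeli2010}.

The commutation, exchange and limiting arguments of the original proof are
replaced by \eqref{eq:split} below, and its series calculation by Jensen's
inequality. The only matrix inequality used in \eqref{eq:split} is linear,
and its proof takes place in a $2\times2$ block. In contrast to the route
through Lidskii's theorem, the eigenvalues of $Q+R$ are never compared with
those of the summands, and the case of equality is read off from the same
computation. Lidskii's theorem does apply to the trace of every convex
function, whereas our argument is tailored to the inverse. We have not
revisited the numerical comparison of MMSE with other criteria in
\citet{Harel2019}.

\appendix

\section{Proofs}

\subsection{Alignment}\label{app:alignment}

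We begin with the classical rearrangement inequality for the trace.

\begin{clm}\label{clm:linear}
Let $C,D$ be real symmetric matrices with eigenvalues $c_1\ge\dots\ge c_m$
and $d_1\le\dots\le d_m$. Then $\tr(CD)\ge\sum_ic_id_i$. If equality holds,
then $C=\diag(c_i)$ and $D=\diag(d_i)$ in a common orthonormal basis.
\end{clm}

\begin{proof}
By compactness, it suffices to find such a basis whenever $D$ minimizes
$\tr(CD)$ among its orthogonal conjugates. Take an orthonormal basis with
$C=\diag(c_i)$, so that $\tr(CD)=\sum_ic_iD_{ii}$. Within each eigenspace of
$C$, choose it so that the corresponding block of $D$ is diagonal with
nondecreasing entries. Now suppose $c_i>c_j$. Rotating $D$ in the $(i,j)$
plane preserves $D_{ii}+D_{jj}$ and the other diagonal entries, and can bring
$D_{ii}$ down to the smaller eigenvalue of the $2\times2$ block on $\{i,j\}$.
By minimality $D_{ii}$ already equals that eigenvalue, which means
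$D_{ij}=0$ and $D_{ii}\le D_{jj}$. Hence $D=\diag(d_i)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:inverse}]
Put
\[
S=(Q+R)^{-1},\qquad A=Q^{1/2}SQ^{1/2},\qquad B=R^{1/2}SR^{1/2}.
\]
The matrices $A$ and $B$ are positive definite, and they are similar to $SQ$
and $SR=I-SQ$ respectively. So if $A$ has eigenvalues $0<a_1\le\dots\le a_m$,
then $B$ has eigenvalues $1-a_1\ge\dots\ge1-a_m>0$. Using $S=SQS+SRS$, then
Claim~\ref{clm:linear} on each term, and then the Cauchy--Schwarz inequality,
we get
\begin{equation}
\tr S=\tr(Q^{-1}A^2)+\tr(B^2R^{-1})
\ge\sum_i\left(\frac{a_i^2}{q_i}+\frac{(1-a_i)^2}{\lambda_i}\right)
\ge\sum_i\frac{1}{q_i+\lambda_i}.\label{eq:split}
\end{equation}

Suppose equality holds. The last step gives $a_i=q_i/(q_i+\lambda_i)$, and
Claim~\ref{clm:linear} gives an orthonormal basis in which $Q=\diag(q_i)$ and
$A=\diag(a_i)$. In that basis $Q+R=Q^{1/2}A^{-1}Q^{1/2}=\diag(q_i+\lambda_i)$,
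so $R$ is aligned. The converse is immediate.
\end{proof}

The two terms in \eqref{eq:split} are the bias and the noise. After a single
spike with mark $X+Z$, the error of the posterior mean is
$SQ(X-\mu_0)-SRZ$, and its two independent parts have covariances $SQS$ and
$SRS$.

\subsection{Existence of a minimizer}\label{app:existence}

\begin{proof}[Proof of Claim~\ref{clm:existence}]
As $\alpha_i$ runs from $0$ to $\infty$, the $i$th term of $F$ increases
continuously from $e^{-\bar rT}\sigma_i^2$ to $\sigma_i^2$. Hence
$\liminf F\ge\epsilon_\infty$ along every feasible sequence with
$\alpha_m\to\infty$, and $F\to\epsilon_\infty$ if moreover
$\alpha_1=\dots=\alpha_{m-1}$. On the other hand, the feasible points with
$\alpha_m\le L$ form a compact set for each $L$. Therefore
$\inf F\le\epsilon_\infty$, and the infimum is attained when this inequality
is strict. When $\inf F=\epsilon_\infty$, the minimizers are exactly the
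points with $F\le\epsilon_\infty$. This proves the criterion.

For fixed $\alpha$, the upper bound in \eqref{eq:bounds} gives
$F(\alpha)\to0$ as $T\to\infty$, while $\epsilon_\infty\ge\sigma_m^2$. So the
criterion holds for large $T$.

In the example, $\alpha_1^2\alpha_2^2=4$ and $\epsilon_\infty=1+e^{-1}$. With
$u=\alpha_1^2+\alpha_2^2$,
\[
\frac{\alpha_1^2}{\alpha_1^2+k}+\frac{\alpha_2^2}{\alpha_2^2+k}
=1+\frac{4-k^2}{4+ku+k^2}.
\]
In the last fraction the numerator changes sign at $k=2$ and the denominator
increases with $k$. The fraction is therefore at least $(4-k^2)/(8+2u)$. For
$K\sim\Pois(1)$ we have $\E K^2=2$, and so every feasible $\alpha$ satisfies
\[
F(\alpha)-\epsilon_\infty
=\E\left[\frac{4-K^2}{4+Ku+K^2}\,\mathbf{1}\{K\ge1\}\right]
\ge\frac{4(1-e^{-1})-2}{8+2u}>0.\qedhere
\]
\end{proof}

\end{document}
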